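# On Variable Metric Methods with Generically Optimal Termination on Structured Quadratics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pearson's general variable metric theorem gives termination in $n$ steps on a positive definite quadratic in $n$ variables. It is extended here, in exact arithmetic, to a hessian known to lie in an arbitrary affine space of symmetric matrices, of dimension $q$. At each stage the metric is the least-change solution, within that space, of all the secant equations. With exact line searches the algorithm always terminates within $n$ steps, and when no structure is known it generates Pearson's points.

Let $\kappa\le\sqrt{2q}$ be the least number of matrix-vector products that determine a member of the space. For every initial matrix and almost every problem, the algorithm terminates within $\kappa+1$ steps and obtains the inverse hessian. This means three steps for a tridiagonal hessian and four for a five-point stencil, whatever the value of $n$. For every problem and almost every initial matrix it terminates within $\sqrt{2q}+1$ steps.

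The algorithm is optimal for each separate structure. Outside a null set of problems, no method using function and gradient values finds the exact minimizer with fewer evaluations.

## 1. INTRODUCTION

### General

The function to be minimized is

$$f(x)=\tfrac12x'Ax+b'x+c, \tag{1}$$

where $A$ is symmetric, positive definite and of order $n$. The minimizer is $x^*$. Only values of $f$ and its gradient can be obtained, but $A$ is known to belong to an affine space $\mathcal A$ of symmetric matrices. This space may express a sparsity pattern, a set of known entries, or linear dependence on a few parameters. It is a translate of a subspace $L$, of dimension $q$.

Pearson [1, Theorem 2] treated the case where nothing is known about $A$. He formed the metric from a general solution of the secant equations $H_iY_i=S_i$. He proved that exact line searches give termination within $n$ steps, and that $H_n=A^{-1}$ if all $n$ are taken. He also treated one kind of prior information: when $r$ columns of $A$ are known, $n-r+1$ steps suffice [1, Corollary 2.2].

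This paper finds the corresponding theorem for every $\mathcal A$. Section 2 introduces a number $\kappa$, depending only on $L$, which takes the place of $n$. Section 3 defines the algorithm and recovers Pearson's step counts. Section 4 proves the bounds $\kappa+1$ and $\sqrt{2q}+1$, each outside a specified null set of data. Section 5 proves the matching lower bound and lists particular structures.

The $n$-step property has been extended to wider classes of updates by Huang [2], by Kolda, O'Leary and Nazareth [3], and by Forsgren and Odland [4]. Ansari-Önnestam and Forsgren [5] dispense with exact line searches. In these results the count is governed by the dimension of a Krylov space, which is ordinarily $n$ even when $A$ is tridiagonal.

The ingredients of the present algorithm are known. Least-change updates with structure are due to Toint [6] and to Dennis and Schnabel [7]. The measure of change used below is Fletcher's [8]. Multiple secant equations were studied by Schnabel [9] and, for sparse matrices, by Fletcher, Grothey and Leyffer [10]. A fit of this kind returns $A$ *if* the stored steps determine it.

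Recovery of a matrix from specially chosen or random products is also well studied [11–13]. Amsel et al. [14] obtain approximate recovery in a linear family from about $\sqrt q$ products, up to logarithmic factors. For unstructured problems, Braverman et al. [15] prove a lower bound of order $n$ that holds even for approximate minimization.

To the author's knowledge, two principal facts proved here are new. The steps that a variable metric algorithm takes of its own accord are generically as informative as the best possible probing directions. Also, for every affine structure, finding $x^*$ generically requires as many evaluations as finding all of $A$.

### Notation

A prime denotes a transpose. At stage $i$:

- $x_i$ is the current point and $g_i=Ax_i+b$ is its gradient.
- $s_i=x_{i+1}-x_i$ and $y_i=g_{i+1}-g_i=As_i$.
- $S_i=[s_0,\dots,s_{i-1}]$ and $Y_i=[y_0,\dots,y_{i-1}]$.
- $B_i$ is the estimate of $A$, and $H_i=B_i^{-1}$.

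The following are also used:

- $e=x_0-x^*=A^{-1}g_0$ is the initial error.
- $K$ is the largest integer with $K(K+1)/2\le q$. Thus $K\le\sqrt{2q}$ and $K\le n$.
- $\rho$ is the dimension of the sum of the ranges of the members of $L$.
- $\mathcal C_+$ is the set of positive definite members of an affine space $\mathcal C$.
- $P_M$ is the orthogonal projector on a subspace $M$. For matrices the inner product is $\operatorname{tr}(EF)$.

"Almost every" and "density" refer to Lebesgue measure on the affine space concerned. A space consisting of one point has measure one. A statement for almost every $g_0$ may be read as one for almost every $x_0$, or for almost every $b$.

## 2. PROPERTIES OF SPACES OF SYMMETRIC MATRICES

The facts in this section do not depend on any algorithm.

### Definition

For a subspace $M$ of symmetric matrices put

$$Mv=\{Ev:E\in M\},\qquad M[v_1,\dots,v_t]=\{E\in M:Ev_1=\dots=Ev_t=0\}.$$

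Then $\dim M[v]=\dim M-\dim Mv$. Define

$$\mu_t(M)=\min_{v_1,\dots,v_t}\dim M[v_1,\dots,v_t],\qquad \kappa(M)=\min\{t:\mu_t(M)=0\}, \tag{2}$$

with $\mu_0(M)=\dim M$. Write $\kappa=\kappa(L)$. It is the least number of products $Av$ that single out $A$ in $\mathcal A$.

Two standard facts about analytic maps on a connected open set are used repeatedly.

1. A nonzero analytic function vanishes only on a null set. Hence a matrix with analytic entries has its greatest rank almost everywhere.
2. If the derivative of an analytic map is onto at one point, it is onto almost everywhere. The map then carries a distribution with a density to a distribution with a density.

The first lemma is the usual argument for spaces of matrices of bounded rank; compare Flanders [16].

**Lemma 1.** Let $v(\tau)$ be a differentiable curve with $\dim Mv(\tau)\le\dim Mv(0)$ for small $\tau$. If $E\in M[v(0)]$, then $E\dot v(0)\in Mv(0)$. In particular, if $v$ maximizes $\dim Mv$ over $\mathbb R^n$, every member of $M[v]$ has its range in $Mv$.

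*Proof:* Choose $E_1,\dots,E_r\in M$ so that the $E_jv(0)$ are a basis of $Mv(0)$. For small $\tau\ne0$ the vectors

$$E_1v(\tau),\ \dots,\ E_rv(\tau),\ Ev(\tau)/\tau$$

are dependent. So are their limits as $\tau\to0$, which gives the first assertion. For the second, take $v(\tau)=v+\tau u$ with $u$ arbitrary. ∎

**Lemma 2.** Suppose every member of $M$ has its range in a subspace $V$. If $v$ is random and $P_Vv$ has a density on $V$, then almost surely

$$\mu_t(M[v])=\mu_{t+1}(M)\quad\text{for all }t\ge0 .$$

*Proof:* The inequality $\ge$ always holds. Choose $v_0,\dots,v_t$ attaining $\mu_{t+1}(M)$. By symmetry $Ev=EP_Vv$ for $E\in M$. Hence $\dim M[v,v_1,\dots,v_t]$ is the nullity of a matrix that depends affinely on $P_Vv$. Almost everywhere on $V$ this nullity is at most its value at $P_Vv_0$, which is $\mu_{t+1}(M)$. ∎

**Lemma 3.** Let $\mathcal C$ be a translate of $M$ with $\mathcal C_+$ nonempty. The map $G_{\mathcal C}(B)=P_MB^{-1}$ is an analytic diffeomorphism of $\mathcal C_+$ onto an open subset of $M$. For positive definite $R$, the function

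$$\varphi(B)=\operatorname{tr}(RB)-\log\det B \tag{3}$$

has exactly one minimizer on $\mathcal C_+$, characterized by $G_{\mathcal C}(B)=P_MR$.

*Proof:* The second derivative of $-\log\det B$ in a symmetric direction $F\ne0$ is $\operatorname{tr}(B^{-1}FB^{-1}F)>0$. Its gradient on the convex set $\mathcal C_+$ is $-G_{\mathcal C}$, which is therefore injective with nonsingular derivative. Since $\operatorname{tr}(RB)\ge\lambda_{\min}(R)\operatorname{tr}B$, the sublevel sets of $\varphi$ are compact subsets of the positive definite cone. A minimizer thus exists, and it is the unique stationary point. ∎

## 3. THE STRUCTURED VARIABLE METRIC ALGORITHM

The equations describing $\mathcal A$ are linear, so they can be solved together with the secant equations.

### Algorithm 1

Choose $x_0$ and a symmetric positive definite $R$. For $i=0,1,\dots$ put

$$B_i=\operatorname{argmin}\{\varphi(B):B\in\mathcal A_+,\ BS_i=Y_i\}, \tag{4}$$

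there being no secant equation when $i=0$. Stop if $g_i=0$. Otherwise put

$$x_{i+1}=x_i-\alpha_iH_ig_i,\qquad \alpha_i\ne0. \tag{5}$$

The matrix $A$ is feasible in Eq 4, so $B_i$ exists by Lemma 3.

Let $\nu$ be the first stage at which

$$x_\nu-H_\nu g_\nu=x^*. \tag{6}$$

The algorithm cannot stop earlier, since $g_i=0$ implies Eq 6 at stage $i$. If it has not stopped at stage $\nu$, a unit step or an exact line search gives $x_{\nu+1}=x^*$. With such a last step it therefore terminates within $\nu+1$ steps.

The point $x^*$ is computed from the $\nu+1$ gradients $g_0,\dots,g_\nu$. Exact line searches do not increase this cost. One gradient at a trial point gives $AH_ig_i$, and hence both $\alpha_i$ and $g_{i+1}$.

### Theorem 1

Let $A\in\mathcal A_+$, $R$ and $x_0$ be arbitrary.

(a) The index $\nu$ and the matrices $B_0,\dots,B_\nu$ do not depend on the step lengths, and $\nu\le\min(q,\rho)$.

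(b) With exact line searches the steps are conjugate, and the algorithm terminates within $\min(n,\nu+1)$ steps. If it takes $n$ steps, then $H_n=A^{-1}$.

*Proof:* Put $z_i=H_ig_0$. Since $x_i-x_0$ lies in the span of $S_i$, we have $g_i=g_0+B_i(x_i-x_0)$. Consequently

$$H_ig_i=z_i+(x_i-x_0),\qquad x_i-H_ig_i=x_0-z_i .$$

By induction $s_0,\dots,s_i$ and $z_0,\dots,z_i$ span the same subspace. Thus Eq 4 is equivalent to the recursion

$$L_0=L,\qquad B_i=\operatorname*{argmin}_{(A+L_i)_+}\varphi,\qquad z_i=B_i^{-1}g_0,\qquad L_{i+1}=L_i[z_i], \tag{7}$$

and $\nu$ is the first $i$ with $z_i=e$. The recursion contains no step lengths. It is regarded below as continuing for all $i$.

Suppose $z_i\ne e$. Then $B_i-A\in L_i$ and

$$(B_i-A)z_i=A(e-z_i)\ne0. \tag{8}$$

Hence $L_{i+1}$ is a proper subspace of $L_i$. Moreover $z_i$ is orthogonal to the range of every member of $L_{i+1}$, but not to the range of $B_i-A$. The sum of the ranges therefore also loses a dimension. This can happen at most $\min(q,\rho)$ times, which proves (a).

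For (b), an exact search has $\alpha_i>0$ because $H_i$ is positive definite. If $S_i'g_i=0$, then

$$Y_i's_i=-\alpha_iY_i'H_ig_i=-\alpha_iS_i'g_i=0 .$$

Together with $s_i'g_{i+1}=0$, this gives $S_{i+1}'g_{i+1}=0$. This is Pearson's induction, and it shows that the steps are conjugate. After $n$ steps $S_n$ is nonsingular, so $g_n=0$ and $B_n=A$. ∎

**Corollary 1.1.** If $\mathcal A$ consists of all symmetric matrices and the searches are exact, Algorithm 1 generates the points of Pearson's Theorem 2.

*Proof:* If $u$ is orthogonal to the columns of $S_i$, then $ug_i'+g_iu'\in L_i$. Lemma 3 gives $u'(H_i-R)g_i=0$, so $(H_i-R)g_i$ lies in the span of $S_i$. Since also $Y_i'H_ig_i=0$,

$$H_ig_i=[I-S_i(Y_i'S_i)^{-1}Y_i']Rg_i .$$

This is the direction given by Eq 21 of [1]. Pearson's other choices give parallel directions [2]. ∎

If $r$ columns of $A$ are known, then $\rho\le n-r$. Theorem 1 then gives $n-r+1$ steps, which is the count in Pearson's Corollary 2.2.

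## 4. EARLY TERMINATION

No choice of $i$ directions can reduce the number of unknown parameters below $\mu_i(L)$. Algorithm 1 generically attains this limit at every stage.

### Theorem 2, Structured Variable Metric Algorithm

Let $\mathcal A$ be any affine space of symmetric matrices with $\mathcal A_+$ nonempty, and let the step lengths in Algorithm 1 be any nonzero numbers.

(a) For every $R$ and almost every $(A,g_0)\in\mathcal A_+\times\mathbb R^n$,

$$\nu=\kappa,\qquad H_\kappa=A^{-1},\qquad \dim L_i=\mu_i(L)\quad(0\le i\le\kappa). \tag{9}$$

(b) Equation 9 also holds for every $A\in\mathcal A_+$ and almost every $(R,g_0)$.

(c) For every $A\in\mathcal A_+$, every $g_0$, and almost every $R$,

$$\nu\le K\le\sqrt{2q}.$$

*Proof:* In each part, give the data that vary independent, everywhere positive densities. It is enough to prove the conclusion almost surely. The maps in Eq 7 are semialgebraic by Lemma 3, so all the events considered are measurable.

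*Part (a).* Let $\mathcal F_i$ denote the information $g_0,Az_0,\dots,Az_{i-1}$. It determines $B_i$, $z_i$, $L_i$ and $L_{i+1}$. Put

$$V=L_iz_i,\qquad w=(A-B_i)z_i .$$

Given $\mathcal F_i$, the matrix $A$ has a density on $B_i+L_i$, and $w$ has a density on $V$. This follows by induction from Fubini's theorem: $A\mapsto w$ is an affine map onto $V$, and its level sets are translates of $L_{i+1}$.

We show by induction that almost surely

$$\mu_t(L_{i+1})=\mu_{t+i+1}(L)\quad\text{for all }t\ge0. \tag{10}$$

For $i=0$ the vector $z_0=B_0^{-1}g_0$ has a density on $\mathbb R^n$, and Lemma 2 applies.

Assume Eq 10 and condition on $\mathcal F_i$. The case $t=0$ shows that $z_i$ maximizes $\dim L_iv$. By Lemma 1, every member of $L_{i+1}$ has its range in $V$.

The vector $w$ lies in

$$U=\{(C-B_i)z_i:C\in(B_i+L_i)_+\},$$

a convex open subset of $V$ containing $0$. For $w\in U$, let $B(w)$ minimize $\varphi$ over those $C\in(B_i+L_i)_+$ with $(C-B_i)z_i=w$. Then $B_{i+1}=B(w)$ and $B(0)=B_i$. The matrix $B(w)$ is determined on its translate of $L_{i+1}$ by $P_{L_{i+1}}(B(w)^{-1}-R)=0$. It is therefore analytic in $w$, by Lemma 3 and the implicit function theorem.

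Since $B(w)z_i=g_0+w$,

$$z_{i+1}=z_i-B(w)^{-1}w .$$

At $w=0$, the map $w\mapsto P_Vz_{i+1}$ has derivative $-P_VB_i^{-1}$ restricted to $V$. This is nonsingular because $B_i$ is positive definite. Hence $P_Vz_{i+1}$ has a density on $V$. Lemma 2, applied to $L_{i+1}$, gives Eq 10 for the next index.

Taking $t=0$ gives $\dim L_i=\mu_i(L)$ for all $i$. In particular $L_\kappa=\{0\}$ and $B_\kappa=A$. For $i<\kappa$ we have $L_i\ne\{0\}$, and $z_i$ maximizes $\dim L_iv$, so $V\ne\{0\}$. Then $w\ne0$ almost surely, and $z_i\ne e$ because $w=A(z_i-e)$. Thus $\nu=\kappa$.

*Preparation for (b) and (c).* Now $A$ is fixed. Write $z(B)=B^{-1}g_0$, so that $z(A)=e$. The derivative of this map is

$$F\mapsto-B^{-1}Fz(B). \tag{11}$$

The lemma in App A shows that, given $g_0,z_0,\dots,z_{i-1}$, the matrix $B_i$ has a density on $(A+L_i)_+$. All statements about stage $i$ below are conditional on these vectors.

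*Part (b).* Put $M_i=L_i[e]$. We show that almost surely

$$\mu_t(M_i)=\mu_{t+i+1}(L)\quad\text{for all }t\ge0. \tag{12}$$

For $i=0$ this is Lemma 2, since $e$ has a density on $\mathbb R^n$.

Assume Eq 12. Then $\dim L[z_0,\dots,z_{i-1},e]=\mu_{i+1}(L)$, so $e$ maximizes $\dim L_iv$. By Lemma 1 the members of $M_i$ have their ranges in $V=L_ie$. At $B=A$, the map $B\mapsto P_Vz(B)$ on $(A+L_i)_+$ has derivative

$$F\mapsto-P_VA^{-1}Fe .$$

This is onto $V$ because $A$ is positive definite. Thus $P_Vz_i$ has a density on $V$. Since $M_{i+1}=M_i[z_i]$, Lemma 2 completes the induction.

Almost everywhere, $\dim L_iz(B)$ is at least its value at $B=A$. Therefore

$$\dim L_{i+1}\le\dim M_i=\mu_{i+1}(L),$$

and equality follows from Eq 2. For $i<\kappa$ we have $L_i\ne\{0\}$, and hence $L_ie\neq\{0\}$. By Eq 11 the map $z$ is not constant on $(A+L_i)_+$, so $z_i\ne e$ almost surely. This proves Eq 9.

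*Part (c).* Let $\delta_i$ be the greatest value of $\dim L_iz(B)$ on $(A+L_i)_+$. Almost surely it is attained at $B_i$, so

$$\dim L_i-\dim L_{i+1}=\delta_i. \tag{13}$$

If $\delta_i=0$, then $L_ie=\{0\}$. In that case $B_ie=g_0$ and $z_i=e$.

We claim that $\delta_i>0$ implies $\delta_{i+1}<\delta_i$ almost surely. Let $X_i\subset\mathbb C^n$ be the Zariski closure of $z((A+L_i)_+)$. The closure of the image of an affine space under a rational map is irreducible, and its dimension is the generic rank of the derivative. A proper closed subvariety of an irreducible variety has smaller dimension [17]. By Eq 11, $\dim X_i=\delta_i$. Since $X_{i+1}\subset X_i$, it suffices to show that the inclusion is proper.

If $C\in(A+L_{i+1})_+$, then $Cz_i=Az_i$. Hence

$$z_i'A\,z(C)=z_i'C\,z(C)=z_i'g_0=z_i'Ae .$$

Every $x\in X_{i+1}$ therefore satisfies

$$z_i'A(x-e)=0. \tag{14}$$

As $\delta_i>0$, we can fix $u\in z((A+L_i)_+)$ with $u\ne e$. The analytic function $B\mapsto z(B)'A(u-e)$ takes two values that differ by $(u-e)'A(u-e)>0$. It is thus nonzero at $B_i$ almost surely. Then $u$ belongs to $X_i$ and violates Eq 14, which proves the claim.

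If $\nu>K$, it follows that $\delta_0>\delta_1>\dots>\delta_K\ge1$. Summing Eq 13 gives $q\ge(K+1)(K+2)/2$, contrary to the definition of $K$. ∎

Exceptional data do exist; App B gives an example.

Equation 4 requires the solution of a convex problem. It can be replaced by a generalized inverse formula of the kind used by Pearson.

### Algorithm 2

Choose $B_0\in\mathcal A_+$. Let $T_i$ be the linear map $E\mapsto ES_i$ on $L$, and let $T_i^+$ be its Moore–Penrose inverse. Use Eq 5 with

$$B_i=B_0+T_i^+(Y_i-B_0S_i). \tag{15}$$

These matrices need not be positive definite.

**Corollary 2.1.** Theorem 2 holds for Algorithm 2, with $B_0\in\mathcal A_+$ in place of $R$. In each part, every $B_i$ is nonsingular for almost all of the data that vary.

*Proof:* The matrix $B_i$ is the orthogonal projection of $B_0$ on $A+L_i$, and also that of $B_{i-1}$. Its Frobenius distances from $A$ and from $B_0$ are at most $\|A-B_0\|$.

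First restrict whichever of $A,B_0$ varies to a small ball about the other, so that every $B_i$ is positive definite. The preceding proof applies with two changes. In part (a), $B(w)$ is affine in $w$, and $U$ is taken to be the convex open set on which $B(w)$ is positive definite. In App A, the map between the two translates becomes a translation.

Now remove the restriction. Outside a proper algebraic set, $B_i$ and $z_i$ are rational functions of the data that vary. Indeed, suppose this holds for $z_0,\dots,z_{i-1}$. The equations defining $L_i$ then have constant rank outside a proper algebraic set, so $P_{L_i}$ and $B_i$ are rational there. The function $\det B_i$ is not identically zero, since it is positive on the small ball. Hence $z_i$ is rational as well.

The conclusions concern generic ranks, and the identity or nonidentity of rational functions. They hold almost everywhere on an open set, and so they hold almost everywhere. ∎

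The square-root bound also has a counterpart for Pearson's unmodified algorithms. Their steps are those of the conjugate gradient method preconditioned by $R$ [2, 3]. Thus $s_0,\dots,s_{k-1}$ span

$$[Rg_0,\ (RA)Rg_0,\ \dots,\ (RA)^{k-1}Rg_0]$$

whenever that space has dimension $k$.

### Theorem 3

Let $A\in\mathcal A_+$, and suppose $RA$ has $n$ distinct eigenvalues. For almost every $g_0$, after $K$ steps of any algorithm in Pearson's Theorem 2, the only $B\in\mathcal A$ with $BS_K=Y_K$ is $A$. One Newton step with this matrix then reaches $x^*$.

*Proof:* Assume $q\ge1$. A linear change of variables preserves $q$ and gives $R=I$ and $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. If $g_0$ has no zero component, $S_K$ has the same column space as $DW$. Here $D=\operatorname{diag}(g_0)$, and $W$ has rows $(1,\lambda_j,\dots,\lambda_j^{K-1})$. Any $K$ rows of $W$ are independent.

It suffices to find one diagonal $D$ for which $E\mapsto EDW$ is injective on $L$. Take $D_{jj}=\tau^{2^j}$. Passing from $E$ to $DED$ multiplies entry $(j,l)$ by $\tau^{2^j+2^l}$, and these exponents are distinct for $j\le l$.

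Call the nonzero entry with greatest exponent the leading entry. By elimination, $L$ has a basis $E_1,\dots,E_q$ with leading entries in distinct positions. After division by its leading power of $\tau$, the matrix $DE_aD$ tends as $\tau\to\infty$ to a nonzero matrix $U_a$. This limit is supported on the leading position and its transpose.

Suppose the matrices $U_aW$ were dependent. There would be a nonzero symmetric $U$ with $UW=0$ and at most $q$ nonzero entries on or above the diagonal. Every nonzero row of $U$ has at least $K+1$ nonzero entries. By symmetry the number $m$ of nonzero rows is at least $K+1$.

If $m=K+1$, the corresponding principal submatrix has no zero entry. If $m\ge K+2$, then $U$ has at least $(K+1)(K+2)$ nonzero entries. In both cases at least $(K+1)(K+2)/2>q$ of them lie on or above the diagonal, a contradiction.

The $U_aW$ are therefore independent. For large $\tau$ so are the $DE_aDW$, and hence the $E_aDW$. ∎

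**Corollary 3.1.** Always $\kappa\le K$. For every $q\le n(n+1)/2$, equality holds for some $L$ of dimension $q$.

*Proof:* The preceding proof supplies $K$ vectors that are annihilated by no nonzero member of $L$. For equality, let $L$ contain all symmetric matrices supported on the first $K$ coordinates. Given fewer than $K$ vectors, some nonzero $u$ supported on those coordinates is orthogonal to all of them. Then $uu'\in L$ annihilates them. ∎

## 5. OPTIMALITY AND PARTICULAR STRUCTURES

A minimization method need not determine $A$, and it may choose its evaluations after seeing $g_0$. The definition of $\kappa$ therefore does not by itself give a lower bound. The next theorem shows that this freedom gains nothing.

### Theorem 4

Suppose $\kappa\ge1$. Consider any method that knows $\mathcal A$, evaluates $f$ and its gradient at no more than $\kappa$ points, and returns an answer. Each point, and the answer, may be any Borel function of earlier values and a random seed. For almost every $(A,b,c)\in\mathcal A_+\times\mathbb R^n\times\mathbb R$, the answer equals $x^*$ with probability zero.

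*Proof:* By Fubini's theorem the seed may be fixed. This fixes the first point $x_0$. The change of variables $(A,b,c)\mapsto(A,g_0,f(x_0))$ preserves measure. Since

$$f(x)=f(x_0)+\tfrac12(\nabla f(x)+g_0)'(x-x_0),$$

a later evaluation at $x$ supplies only the product $A(x-x_0)$. The method must thus find $e=A^{-1}g_0$ from $g_0$, $f(x_0)$ and at most $\kappa-1$ products.

Call $A$ *regular for $M$* if every member of $M[e]$ has its range in $Me$. For almost every $(A,g_0)$, the vector $e$ maximizes $\dim Lv$. Lemma 1 then shows that $A$ is regular for $L$. It remains to prove the following, with $g_0$ and $f(x_0)$ fixed.

*Claim.* Let $\mathcal C$ be a translate of a subspace $M$ with $\kappa(M)>t$. For any method using $t$ products, those $A\in\mathcal C_+$ that are regular for $M$ and receive the correct answer form a null subset of $\mathcal C$.

Let $t=0$, so that $M\ne\{0\}$ and the answer is fixed. If some $A$ is regular, then $Me\ne\{0\}$ there. Otherwise every member of $M[e]=M$ would have zero range. By Eq 11 the analytic map $A\mapsto A^{-1}g_0$ is then not constant on $\mathcal C_+$. It agrees with the fixed answer only on a null set.

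Let $t\ge1$, and let the first product be $Av$. Put $N=M[v]$, so that $\kappa(N)\ge\kappa(M)-1>t-1$. For almost every $A\in\mathcal C_+$, the dimension of $NA^{-1}g_0$ has its greatest value on $\mathcal C_+$.

Take such an $A$ that is regular for $M$, and let $E\in N[e]$. Apply Lemma 1 to $N$ and the curves $(A+\tau F)^{-1}g_0$ with $F\in M$. This gives

$$EA^{-1}(Me)\subset Ne .$$

By regularity the range of $E$ lies in $Me$, so the range of $EA^{-1}E$ lies in $Ne$. Since $A$ is positive definite, the symmetric matrices $EA^{-1}E$ and $E$ have the same kernel, and hence the same range. Thus $A$ is regular for $N$.

The value of $Av$ specifies a translate of $N$ in $\mathcal C$. Apply the induction hypothesis on each translate, and then Fubini's theorem. This proves the claim, and the case $M=L$, $t=\kappa-1$ proves the theorem. ∎

By Theorem 2(a), Algorithm 1 finds $x^*$ from $\kappa+1$ gradients for almost every problem. It therefore attains the least possible number of evaluations for each $\mathcal A$. By Corollary 3.1, the number $K$ in Theorem 2(c) cannot be replaced by a smaller function of $q$.

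### Summary of Results

Table 1 lists some structures. The step counts are for Algorithm 1 with exact line searches, under the conditions of Theorem 2(a) or 2(b). The values of $\kappa$ are derived in App B. For comparison, the unmodified algorithms take $n$ steps for almost every $g_0$ whenever $RA$ has distinct eigenvalues.

**TABLE 1. Termination for Particular Structures**

| Information about $A$ | $\kappa$ | Steps, at most |
|---|---|---|
| None | $n$ | $n$ |
| First $r\ge1$ columns known | $n-r$ | $n-r+1$ |
| Diagonal, or Toeplitz | $1$ | $2$ |
| Tridiagonal, $n\ge2$ | $2$ | $3$ |
| Band with $h<n$ superdiagonals | $h+1$ | $h+2$ |
| Block diagonal, largest block of order $h$ | $h$ | $h+1$ |
| Five-point stencil on a grid of at least $2\times2$ points | $3$ | $4$ |
| $A_0+\sum_{j=1}^m\theta_ja_ja_j'$, with only the $\theta_j$ unknown | $\le\sqrt{2m}$ | $\sqrt{2m}+1$ |

## 6. CONCLUSIONS

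The number $n$ in Pearson's theorem is the value of $\kappa$ when nothing is known about the hessian. When linear information is included in the secant equations, the resulting variable metric algorithm generically obtains the inverse hessian after $\kappa$ steps. It needs no separate probing directions, and on almost every problem no method using function and gradient values finds the exact minimizer with fewer evaluations.

The results count evaluations in exact arithmetic. Each stage also solves a convex problem, or a linear least-squares problem, in at most $q$ unknowns. The conditioning of these problems, approximate minimization, and nonquadratic functions have not been treated.

## Appendix A. CONDITIONAL DENSITY LEMMA

**Lemma.** Fix $A$ and $g_0$, and let $R$ have a density on the positive definite matrices. In Eq 7, given $z_0,\dots,z_{i-1}$, the matrix $B_i$ almost surely has a conditional density on $(A+L_i)_+$.

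*Proof:* The projection $P_LR$ has a density on $L$. By Lemma 3, $B_0=G_{\mathcal A}^{-1}(P_LR)$ has a density on $\mathcal A_+$.

Assume the assertion for $i$, and condition on $z_0,\dots,z_{i-1}$. On an open subset of $(A+L_i)_+$ with null complement, the map $z(B)=B^{-1}g_0$ has constant rank. Its level set for the value $z_i$ is an open subset of

$$\mathcal C=\{B\in A+L_i:Bz_i=g_0\},$$

which is a translate of $L_i[z_i]=L_{i+1}$.

Cover the set of constant rank by countably many charts given by the rank theorem. In each chart $z$ is a coordinate projection. Fubini's theorem then shows that, given $z_i$ as well, $B_i$ has a density on $\mathcal C_+$.

The space $\mathcal D=A+L_{i+1}$ is another translate of $L_{i+1}$. Both $\mathcal C$ and $\mathcal D$ are fixed by the conditioning. Since $L_{i+1}\subset L_i$, Lemma 3 gives

$$P_{L_{i+1}}B_i^{-1}=P_{L_{i+1}}R=P_{L_{i+1}}B_{i+1}^{-1}.$$

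Thus $B_{i+1}=G_{\mathcal D}^{-1}(G_{\mathcal C}(B_i))$. Both maps are diffeomorphisms, so $B_{i+1}$ has a density on $\mathcal D_+$. ∎

## Appendix B. EXAMPLES

### Values of $\kappa$

A symmetric Toeplitz matrix is determined by its first column, so $\kappa=1$. The last row of Table 1 follows from Corollary 3.1.

The other rows concern sparsity patterns. For a pattern with free diagonal, $\kappa$ is the quantity known as the generic completion rank of its graph [18]. The values needed here follow from two observations.

First, suppose the variables are ordered so that each has at most $h$ later neighbors. Let $W$ have $h+1$ columns, with any $h+1$ rows independent. If $E\in L$ is nonzero, symmetry shows that its first nonzero row has at most $h+1$ nonzero entries. Hence $EW\ne0$, and $\kappa\le h+1$.

Second, a completely unknown principal block of order $h$ gives $\kappa\ge h$, as in Corollary 3.1.

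These observations settle every remaining row except the stencil. There, ordering the grid by rows gives $\kappa\le3$. For the reverse inequality, consider the members of $L$ supported on one square of the grid. They form a space of dimension 8. For given $v_1,v_2$, the pairs $(Ev_1,Ev_2)$ have eight possibly nonzero components and satisfy $v_2'Ev_1=v_1'Ev_2$. This relation is nontrivial unless both vectors vanish on the square, in which case all the pairs vanish. The pairs therefore span at most seven dimensions, and $\kappa\ge3$.

### Example of Exceptional Data

Let $\mathcal A$ be the space of symmetric tridiagonal matrices and let $R=I$. Let $g_0$ be the first coordinate vector, and let $A\in\mathcal A_+$ have no zero on its superdiagonal.

Then $z_i$ is supported on the first $i+1$ coordinates. To see this, suppose $z_0,\dots,z_{i-1}$ are supported on the first $i$, and put $J=\operatorname{diag}(I_{i+1},-I_{n-i-1})$. The map $B\mapsto JBJ$ preserves $\mathcal A$, the function $\varphi$, and the equations $Bz_j=Az_j$ for $j<i$. By uniqueness $B_i=JB_iJ$, and hence $Jz_i=z_i$.

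The last component of $e=A^{-1}g_0$ is, apart from sign, the product of the superdiagonal entries divided by $\det A$. It is nonzero, so $\nu\ge n-1$. Here $\kappa=2$ and $K<2\sqrt n$. Thus "almost every" cannot be replaced by "every" in any part of Theorem 2.
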